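# On the Minimax Error of Bayesian Quadrature with General Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of weighted integrals over a reproducing kernel Hilbert space (RKHS) from $T$ queries with noise level $\sigma$. Cai, Lam and Scarlett bounded the average-case error by $T^{-1/2}$ times the sum of $\sigma$ and an $L^2$-approximation error, and showed that this is tight for the Matérn kernel. We prove a converse for every continuous kernel.

If the queries do not depend on the weight function, the minimax error is of order $(a_{\Theta(T)}+\sigma)T^{-1/2}$, where $a_n$ is the $n$-th width of the RKHS ball in $L^1$. For stationary kernels, $a_n$ can be replaced by the square root of the $n$-th eigenvalue. For Hölder kernels and at least polynomially small noise, tailoring the queries to the weight saves at most a factor $O(\log T)$ in their number, and this factor cannot be improved.

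For product Matérn kernels of Sobolev order $s$ in dimension $d\ge2$, we show that the worst-case error is $T^{-s}(\log T)^{(d-2)s}$ up to a factor $(\log T)^{1/2+o(1)}$. For these kernels, integration against any weight is therefore strictly easier than $L^2$-approximation.

## 1 Introduction

Bayesian quadrature (BQ) uses a kernel model of a black-box function $f$ to estimate
$$I(f)=\int_{[0,1]^d}f(x)p(x)\,dx,$$
where $p$ is a known bounded density. Cai, Lam and Scarlett [5] analysed a two-step method for noisy queries: fit $\hat f$, then apply Monte Carlo to the residual. Its average error is $O\big(T^{-1/2}(\mathbb E\|f-\hat f\|_{L^2}+\sigma)\big)$.

This reduction applies to any kernel, but its known converse relies on compactly supported bumps in Sobolev spaces. A general converse faces a real obstacle. An integral is a single number, so an algorithm that knows $p$ may find nodes that determine it while revealing little else about $f$. We quantify how much can be gained in this way.

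### 1.1 Overview of Contributions

We call an algorithm *blind* if its queries do not depend on $p$. Its final estimate may still use $p$.

**A Characterization for Every Kernel.** We determine the minimax error of blind algorithms up to constant factors in the error and the budget (Theorems 1 and 3). The governing quantity is a width in $L^1$. For stationary kernels it is equivalent to the $L^2$ width, but in general it can be polynomially smaller.

**The Value of Knowing the Weight.** For Hölder kernels and $\sigma\ge T^{-O(1)}$, the same lower bound holds for all adaptive randomized algorithms, with $T$ replaced by $O(T\log T)$ in the approximation term (Theorem 1). Neither the logarithm nor the noise can be removed (Proposition 1).

**Product Matérn Kernels.** For these widely used kernels, we construct rules for arbitrary weights whose worst-case error beats that of every blind rule (Theorem 4). Theorem 2 gives a nearly matching lower bound. It also shows that, for $d\ge3$, the average-case rate known for $p\equiv1$ fails to hold uniformly over bounded weights.

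### 1.2 Related Work

| Setting | Lower bound | Upper bound |
|---|---|---|
| Any kernel, blind, noisy average | $(a_{CT}+\sigma)/\sqrt T$ | $(a_{cT}+\sigma)/\sqrt T$ |
| Hölder kernel, noisy average | $a_{CT\log T}/\sqrt{T\log T}+\sigma/\sqrt T$ | $(a_{cT}+\sigma)/\sqrt T$ |
| Product Matérn, worst, earlier | $T^{-s}(\log T)^{(d-1)/2}$ [9] | $T^{-s}(\log T)^{(d-1)s}$ [8] |
| Product Matérn, worst, here | $T^{-s}(\log T)^{(d-2)s}$ | $T^{-s}(\log T)^{(d-2)s+1/2+o(1)}$ |
| Product Matérn, noiseless average | $T^{-s-1/2}(\log T)^{(d-2)s-1/2}$ | $T^{-s-1/2}(\log T)^{(d-1)s}$ [12] |

*Table 1: Errors for the worst bounded weight, up to constants. Entries without a citation are proved here.*

**Lower Bounds.** The Sobolev rates go back to Bakhvalov (see [17]) and, with noise, to Plaskota [19]. Novak and Woźniakowski [18] treat randomized algorithms for decomposable kernels. The closest general result is Bach's eigenvalue bound [2] (see also [3]). It concerns the worst-case error at nodes fixed before the weight, with the weight ranging over an $L^2$ ball. We know of no earlier general bound for randomized algorithms, bounded densities, or nodes tailored to the weight. Recent surveys are [13, 15].

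**Upper Bounds.** Theorem 3 combines three known ingredients: the two-step method [5, 17], Hinrichs' importance sampling density [11], and the least-squares estimator of Dolbeault and Cohen [7]. What is new is that the combination is optimal for every kernel.

**Product Kernels.** For $p\equiv1$ and integer $s$, the optimal errors are $T^{-s}(\log T)^{(d-1)/2}$ in the worst case [9] and $T^{-s-1/2}$ on average [22]. For general weights, the best upper bounds we know come from $L^2$-approximation [8, 12]. Aistleitner, Bilyk and Nikolov [1] raised the analogous question for star discrepancy, namely whether some measures are harder than Lebesgue measure.

**Techniques.** We use Gaussian priors as in Heinrich [10], a change of density in the spirit of Lewis [14], and sign-pattern counting as in Maiorov [16]. Theorem 4 builds on Temlyakov's Riesz products [21] and their identification with binary nets by Bilyk and Feldheim [4]. Its multilevel structure resembles that of [12].

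## 2 Problem Setup

Let $D=[0,1]^d$, and let $k\ne0$ be a continuous kernel on $D$ with $k(x,x)\le1$ and RKHS $\mathcal H$. Fix $p_{\max}>1$, and let $\mathcal P$ be the set of densities bounded by $p_{\max}$. An algorithm makes $T\ge2$ queries $y_t=f(x_t)+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$, and outputs $\hat I$. It may be adaptive and randomized. We use three criteria.

- **Average-Case Error:** $\displaystyle\mathcal E_{\rm avg}(T,\sigma)=\sup_{p\in\mathcal P}\ \inf_{\rm alg}\ \sup_{\|f\|_{\mathcal H}\le B}\mathbb E|I-\hat I|$.
- **Blind Average-Case Error:** $\displaystyle\mathcal E_{\rm bl}(T,\sigma)=\inf_{\rm blind\ alg}\ \sup_{p\in\mathcal P}\ \sup_{\|f\|_{\mathcal H}\le B}\mathbb E|I-\hat I|$.
- **Worst-Case Error:** $\mathcal E_{\rm wst}(T)$ is defined like $\mathcal E_{\rm avg}(T,0)$, using deterministic algorithms only.

The kernel distance is $\rho(x,x')=\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}$. We call $k$ *Hölder* if $\rho(x,x')=O(|x-x'|^\alpha)$ for some $\alpha>0$. The $L^1$ Gelfand widths are
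$$a_n=\inf_{\operatorname{codim}F<n}\ \sup\{\|f\|_{L^1}:f\in F,\ \|f\|_{\mathcal H}\le1\},$$
where $F$ ranges over closed subspaces of $\mathcal H$. Non-integer indices are rounded up. Note that $a_n=0$ if and only if $\dim\mathcal H<n$.

For a density $q\ge\frac12$, let $\lambda_n(q)$ be the $n$-th largest eigenvalue of the quadratic form $\int f^2/q$ on $\mathcal H$. Then $\lambda_n=\lambda_n(1)$ is the usual Mercer eigenvalue.

**Lemma 1.** *(Change of Density)* We have $a_n^2\le\inf_q\lambda_n(q)\le\pi a_n^2$.

**Proof.** The first inequality follows from $\|f\|_{L^1}^2\le\int f^2/q$ and the min-max principle. For the second, we use the little Grothendieck theorem in the form applied in [11]: if $v$ is a bounded operator from a Hilbert space to $L^1(D)$, some density $h$ satisfies $\int(vf)^2/h\le\frac\pi2\|v\|^2\|f\|^2$ for all $f$. Apply this to the embedding of $F$, and take $q=(1+h)/2$. ∎

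**Lemma 2.** *(Stationary Kernels)* If $k$ is the restriction of a stationary kernel on $\mathbb R^d$, then $c_d\lambda_{2^{d+1}n}\le a_n^2\le\lambda_n$, where $c_d>0$ depends only on $d$.

The proof is in Appendix A. Below, $|\cdot|$ is the Euclidean norm and $\gamma$ is a standard Gaussian vector.

## 3 Lower Bounds

**Theorem 1.** *(General Lower Bounds)* There are $c,C>0$ depending only on $p_{\max}$, and $c_k>0$ depending also on $k$, such that the following hold for $0\le\sigma\le B\sqrt T$.

1. For every kernel,
$$\mathcal E_{\rm bl}(T,\sigma)\ge c\,\frac{Ba_{CT}}{\sqrt T}+c_k\frac{\sigma}{\sqrt T}.$$
2. If $\sigma>0$ and $D$ is covered by $M$ balls of $\rho$-radius $\sigma/(B\sqrt T)$, then with $N=\lceil CT\log(2M)\rceil$,
$$\mathcal E_{\rm avg}(T,\sigma)\ge c\,\frac{Ba_N}{\sqrt N}+c_k\frac{\sigma}{\sqrt T}.$$

In particular, $N=O(T\log T)$ if $k$ is Hölder, $B$ is fixed and $\sigma\ge T^{-O(1)}$.

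The *product Matérn kernel* is the product of $d$ univariate Matérn-$\nu$ kernels. Up to equivalent norms, its RKHS is the $d$-fold tensor product of $W_2^s[0,1]$, where $s=\nu+\frac12$. Its eigenvalues satisfy $\lambda_n\asymp n^{-2s}(\log n)^{2(d-1)s}$ [9]. For this kernel, no noise is needed.

**Theorem 2.** *(Noiseless Product Matérn Lower Bounds)* For the product Matérn kernel with fixed parameters and $d\ge2$,
$$\mathcal E_{\rm wst}(T)=\Omega\big(T^{-s}(\log T)^{(d-2)s}\big),\qquad \mathcal E_{\rm avg}(T,0)=\Omega\big(T^{-s-\frac12}(\log T)^{(d-2)s-\frac12}\big).$$

The next result, proved in Appendix B, shows that part 2 of Theorem 1 fails without noise, and fails with $N=o(T\log T)$.

**Proposition 1.** *(Sharpness)* Let $d=B=1$, and consider kernels with $\rho(x,x')\le|x-x'|$.

1. One such kernel has $a_n>0$ for all $n$, yet $\mathcal E_{\rm avg}(T,0)=0$.
2. For each $T$ and each integer $1\le n\le\log T$, there are such a kernel and a noise level $\sigma\ge T^{-O(1)}$ for which $\mathcal E_{\rm avg}(T,\sigma)\le CT^{-1/n}a_N/\sqrt N$, where $N=\lfloor nT/2\rfloor$.

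### 3.1 Proof of Theorem 1

We find a subspace of $\mathcal H$ on which many weights act differently, then a weight that no $T$ nodes can imitate, and finally apply a Gaussian prior.

**Lemma 3.** *(A Hard Subspace)* If $a_n>0$, there is a linear map $u:\mathbb R^n\to\mathcal H$ with
$$\|u\xi\|_{\mathcal H}\le\sqrt2\,|\xi|/a_n,\qquad \|u\xi\|_{L^1}\le|\xi|,\qquad \mathbb E\|u\gamma\|_{L^1}\ge\sqrt n/6.$$

**Proof.** Let $\mathcal W=\{w:0<w\le2,\ \int1/w\le1\}$. This set is convex, and closed in $L^2$ by Fatou's lemma, so it is weakly compact. Define the operator
$$S(w)=\int k(x,\cdot)\otimes k(x,\cdot)\,w(x)\,dx$$
on $\mathcal H$. Since $k$ is continuous, $w\mapsto S(w)$ is a compact linear map. Hence $S(\mathcal W)$ is compact in operator norm.

Choose a smooth $\Phi$ that vanishes below $a_n^2/2$, such that $t(\lambda)=\lambda\Phi'(\lambda)$ lies in $[0,1]$ and equals $1$ for $\lambda\ge a_n^2$. The function $\operatorname{tr}\Phi(S)$ locally involves only finitely many eigenvalues. It is continuous, so it attains its minimum over $S(\mathcal W)$ at some $S(w)$.

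Let $\mu_1,\dots,\mu_J$ be the eigenvalues of $S(w)$ above $a_n^2/2$, with eigenfunctions $e_j$ normalized to be orthonormal in $L^2(w)$. Put
$$t_j=t(\mu_j),\qquad L(x)=\sum_jt_je_j(x)^2,\qquad m=\sum_jt_j=\int Lw.$$
Since $\|f\|_{L^1}^2\le\int f^2w$, the min-max principle gives $\mu_n\ge a_n^2$. Thus $m\ge n$.

For $w'\in\mathcal W$, the derivative of $\operatorname{tr}\Phi(S(\cdot))$ at $w$ in the direction $w'-w$ is $\int L(w'-w)$, and it is non-negative. Taking $1/w'=\frac12+\sqrt L/(2\int\sqrt L)$ gives
$$m\le\int Lw'\le2\Big(\int\sqrt L\Big)^2. \tag{1}$$

Let $G$ be a $J\times n$ standard Gaussian matrix, and set $u_G\xi=m^{-1/2}\sum_j\sqrt{t_j}\,(G\xi)_je_j$. Write $\|u_G\|$ for its norm as a map into $L^2(w)$. The Chevet–Gordon inequality gives $\mathbb E\|u_G\|\le(\sqrt m+\sqrt n)/\sqrt m\le2$. By (1),
$$\mathbb E_G\mathbb E_\gamma\|u_G\gamma\|_{L^1}=\mathbb E|\gamma|\,\sqrt{\frac2{\pi m}}\int\sqrt L\ \ge\sqrt{\frac n{2\pi}}>\frac{\sqrt n}3.$$
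So some $G$ satisfies $\mathbb E_\gamma\|u_G\gamma\|_{L^1}>\sqrt n\|u_G\|/6$. Take $u=u_G/\|u_G\|$. The two norm bounds follow from $\|u\xi\|_{L^2(w)}\le|\xi|$ and $\mu_j>a_n^2/2$. ∎

Given $u$, define $\phi(x),z(p)\in\mathbb R^n$ by $\phi(x)\cdot\xi=(u\xi)(x)$ and $z(p)\cdot\xi=\int p\,u\xi$.

**Lemma 4.** *(A Hard Weight)* Suppose that $\|u\xi\|_{L^1}\le|\xi|$ and $\mathbb E\|u\gamma\|_{L^1}\ge\theta\sqrt n$. Put $\delta=\min(1,p_{\max}-1)$ and $\varepsilon=\delta\theta/28$, and assume $n\ge\varepsilon^{-2}$. Let $W\subset\mathbb R^n$ be such that $\{y\in W:|y|\le3\}$ contains an $\varepsilon$-net $Y$ with at most $e^{\varepsilon^2n}$ points. Then some $p\in\mathcal P$ has $|z(p)|\le2$ and $\operatorname{dist}(z(p),W)\ge\varepsilon$.

**Proof.** Consider the weights $p=1+\frac\delta2(g-\int g)$ with $|g|\le1$. They lie in $\mathcal P$ and are at most $2$, so $|z(p)|\le2$. Over these weights,
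$$\mathbb E\sup_pz(p)\cdot\gamma=\frac\delta2\,\mathbb E\Big\|u\gamma-\int u\gamma\Big\|_{L^1}\ge\frac\delta2(\theta\sqrt n-1)\ge7\varepsilon\sqrt n.$$
If every $z(p)$ were at distance less than $\varepsilon$ from $W$, each would be within $2\varepsilon$ of $Y$. The left side would then be at most $3\sqrt{2\log\#Y}+2\varepsilon\sqrt n<7\varepsilon\sqrt n$, a contradiction. ∎

**Lemma 5.** *(Gaussian Prior)* Suppose that $\|u\xi\|_{\mathcal H}\le|\xi|/a$. Fix $b\in(0,1]$ and put $\eta=Bab/(2\sqrt n)$. Run an algorithm on $f=\eta\,u\gamma$, and let
$$v^2=\min_{w\in\mathbb R^T}\Big\{\eta^2\Big|z(p)-\sum_tw_t\phi(x_t)\Big|^2+\sigma^2|w|^2\Big\}.$$
If $v\ge\eta\varepsilon'$ with probability at least $b^2$, then $\sup_{\|f\|_{\mathcal H}\le B}\mathbb E|I-\hat I|\ge b^2\eta\varepsilon'/8$.

**Proof.** Extend the algorithm arbitrarily to data on which it is undefined. Condition on its internal randomness and its observations. Each node is a function of earlier data, so the posterior of $I$ is Gaussian with variance $v^2$.

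It follows that $|I-\hat I|\ge v/2$ with conditional probability at least $\frac12$. Also $\mathbb P(\|f\|_{\mathcal H}>B)\le b^2/4$ by Markov's inequality. Hence, with probability at least $b^2/4$, we have both $\|f\|_{\mathcal H}\le B$ and $|I-\hat I|\ge\eta\varepsilon'/2$. ∎

It suffices to prove each term in Theorem 1 separately. For the approximation terms, we may assume $a_n>0$ and take $u$ from Lemma 3. Then $a=a_n/\sqrt2$, $\theta=\frac16$, and $\varepsilon$ depends only on $p_{\max}$. A ball of radius $3$ in dimension $j$ has an $\varepsilon$-net with at most $(1+6/\varepsilon)^j$ points.

**Blind algorithms.** Take $n=\lceil CT\rceil$ and $b=\varepsilon/4$. Let $P$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_T)$. Under the prior, $\bar P=\mathbb EP$ does not depend on $p$ and has trace at most $T$. Its eigenvectors with eigenvalue above $\frac12$ therefore span a space $W$ of dimension at most $2T$.

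For large $C$, Lemma 4 gives a weight $p$ for which $z=z(p)$ satisfies
$$\mathbb E|z-Pz|^2=z\cdot(z-\bar Pz)\ge\tfrac12\operatorname{dist}(z,W)^2\ge\varepsilon^2/2.$$
Since $|z-Pz|\le2$, we have $|z-Pz|\ge\varepsilon/2$ with probability at least $\varepsilon^2/16=b^2$. Lemma 5 now gives the first term in part 1.

**General algorithms.** Take $n=N$ and $b=1$. Let $W$ be the union of the at most $M^T$ subspaces spanned by the values of $\phi$ at $T$ centres of the covering. For large $C$, Lemma 4 gives $p$ with $\operatorname{dist}(z(p),W)\ge\varepsilon$.

Moving a node to its centre changes $\eta\phi(x_t)$ by at most $(\eta/a)\,\sigma/(B\sqrt T)\le\sigma/\sqrt T$. So for all nodes and all $w$,
$$\eta\varepsilon\le\eta\Big|z(p)-\sum_tw_t\phi(x_t)\Big|+\sigma|w|.$$
Thus $v\ge\eta\varepsilon/\sqrt2$ always, and Lemma 5 gives the first term in part 2.

**The noise term.** This is the standard argument of [5, 19]. Since $k\neq0$ and $p_{\max}>1$, there are $f$ with $\|f\|_{\mathcal H}=1$ and $p\in\mathcal P$ with $I(f)\ne0$. Put $t=\sigma/(2\sqrt T)$. As $|f|\le1$, the data laws under $\pm tf$ have KL divergence at most $\frac12$, and hence total variation distance at most $\frac12$. One of these two functions incurs error at least $t|I(f)|/2$. ∎

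### 3.2 Proof of Theorem 2

Take $n=\lceil CT\log T\rceil$, and choose the $n$ vectors $j\in\{1,2,\dots\}^d$ with the smallest products $j_1\cdots j_d$. These products are $O(n/(\log n)^{d-1})$. Let $u$ send the standard basis of $\mathbb R^n$ to the orthonormal functions $\prod_i\sqrt2\cos(2\pi j_ix_i)$.

The periodic Sobolev space embeds in $W_2^s[0,1]$. Hence $\|u\xi\|_{\mathcal H}\le|\xi|/a$ with
$$a\asymp n^{-s}(\log n)^{(d-1)s}\asymp T^{-s}(\log T)^{(d-2)s}.$$
Orthonormality gives $\|u\xi\|_{L^1}\le|\xi|$. Since $|\phi|^2\le2^dn$ and $\int|\phi|^2=n$, we also have $\mathbb E\|u\gamma\|_{L^1}=\sqrt{2/\pi}\int|\phi|\ge\theta\sqrt n$, with $\theta$ depending only on $d$.

Let $W$ be the set of all vectors $\sum_{t\le T}w_t\phi(x_t)$. Their coordinates are polynomials of degree at most $dn+1$ in the $r=(d+1)T$ variables $w_t$ and $\cos(2\pi x_{t,i})$. Warren's theorem [20, 23] states that $m\ge r$ polynomials of degree at most $\Delta$ in $r$ real variables take at most $(8e\Delta m/r)^r$ sign vectors in $\{-,0,+\}^m$.

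Apply this to the differences between each coordinate and each multiple of $\varepsilon/\sqrt n$ in $[-4,4]$. Two points of norm at most $3$ with the same sign vector are within distance $\varepsilon$. We obtain a net of size $n^{O(T)}\le e^{\varepsilon^2n}$ for large $C$ and $T$. Lemma 4 gives $p$ with $\operatorname{dist}(z(p),W)\ge\varepsilon$, and Lemma 5 with $\sigma=0$ and $b=1$ gives the average-case bound.

For a deterministic algorithm, take the nodes used when $f=0$. There is a unit vector $\xi$ orthogonal to all $\phi(x_t)$ with $z(p)\cdot\xi\ge\varepsilon$. The functions $\pm Ba\,u\xi$ give identical data, so one of them incurs error at least $Ba\varepsilon$. ∎

## 4 Upper Bounds

**Algorithm 1** (two-step estimation with a change of density)

1. Set $n=\lceil cT\rceil$, and choose a density $q\ge\frac12$ with $\lambda_n(q)\le4a_n^2$.
2. With at most $T/2$ queries, compute the estimate $\hat f$ of [7] in $L^2(1/q)$, using the span of the first $n-1$ eigenfunctions of the form $\int f^2/q$.
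3. Query $T'=\lceil T/2\rceil$ independent points $x_t\sim q$, and output
$$\hat I=\int p\hat f+\frac1{T'}\sum_t\frac{p(x_t)}{q(x_t)}\big(y_t-\hat f(x_t)\big).$$

This algorithm is blind and non-adaptive. Its guarantee is proved in Appendix C.

**Theorem 3.** *(General Upper Bound)* There are absolute constants $c,C>0$ such that, for every kernel,
$$\mathcal E_{\rm avg}(T,\sigma)\le\mathcal E_{\rm bl}(T,\sigma)\le Cp_{\max}\,\frac{Ba_{cT}+\sigma}{\sqrt T}.$$

Combining Theorems 1 and 3 with Lemma 2 gives the following.

**Corollary 1.** *(Stationary Kernels)* Fix $B$ and a continuous stationary kernel. For $0\le\sigma\le B\sqrt T$,
$$\Omega\Big(\frac{\sqrt{\lambda_{CT}}+\sigma}{\sqrt T}\Big)\le\mathcal E_{\rm bl}(T,\sigma)\le O\Big(\frac{\sqrt{\lambda_{cT}}+\sigma}{\sqrt T}\Big).$$
If, in addition, $k$ is Hölder, $\lambda_n=n^{-b+o(1)}$ and $\sigma\ge T^{-O(1)}$, then
$$\mathcal E_{\rm avg}(T,\sigma)=T^{-\frac{b+1}2+o(1)}+\Theta\big(\sigma T^{-\frac12}\big).$$

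Thus the $L^2$ reduction of [5] gives the optimal exponent for all such kernels. Stationarity matters here. For example, let $k(x,x')=\sum_jj^{-2}b_j(x)b_j(x')$, where the $b_j$ are tent functions of height one on disjoint intervals of length $j^{-2}/2$. Then $\sqrt{\lambda_n}\asymp n^{-2}$, whereas $a_n^2\le\sum_{j\ge n}j^{-6}=O(n^{-5})$.

For the product Matérn kernel, any blind deterministic algorithm has worst-case error $\Omega(T^{-s}(\log T)^{(d-1)s})$. Indeed, the mean-zero functions vanishing at its nodes for $f=0$ have codimension at most $T+1$. The weights of Lemma 4 then force error $\Omega(a_{T+2})$, and Lemma 2 applies. Tailored nodes do strictly better for every $\nu>0$.

**Theorem 4.** *(Product Matérn Upper Bound)* For the product Matérn kernel with fixed parameters and $d\ge2$,
$$\mathcal E_{\rm wst}(T)=O\big(T^{-s}(\log T)^{(d-2)s+\frac12}(\log\log T)^{2s}\big).$$
The bound is attained by linear rules and holds uniformly over all densities $p$, bounded or not.

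The proof is in Appendix D. The idea is that a node has about $\log T$ significant binary digits, and in a suitable net each digit controls a different Haar coefficient.

## 5 Conclusion

We have characterized the blind minimax error for every continuous kernel. For Hölder kernels with at least polynomially small noise, we have shown that knowing the weight is worth at most a logarithmic factor in the budget.

Two gaps remain for product Matérn kernels. Theorems 2 and 4 differ by a factor $(\log T)^{1/2+o(1)}$, although for $d=2$ the classical lower bound matches Theorem 4 up to the power of $\log\log T$. We also have not shown that the gain in Theorem 4 carries over to the average case. Our results concern the number of queries, and we make no claims about computation time.

## Appendix A: Proof of Lemma 2 (Stationary Kernels)

The upper bound is Lemma 1 with $q=1$. For the lower bound, we work in the RKHS on $\mathbb R^d$. Translations are isometries there, and the non-zero eigenvalues of our quadratic forms are unchanged.

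Let $\lambda'_j$ be the eigenvalues of $\int_{D'}f^2$, where $D'=[0,\frac12]^d$. Since $D$ consists of $2^d$ translates of $D'$, Weyl's inequality gives $\lambda_{2^{d+1}n}\le2^d\lambda'_{2n}$. We may assume $\lambda'_{2n}>0$. Let $V$ be the span of the first $2n$ eigenfunctions, with the inner product of $L^2(D')$.

Fix $q$, and for $t\in D'$ put $E_t=\{y\in D':q(y+t)>2^{d+2}\}$. For uniform $t$, Markov's inequality gives $\mathbb P(y\in E_t)\le\frac14$ for each $y$. So for some $t$, the form $\int_{E_t}f^2$ has trace at most $n/2$ on $V$. It is then at most $\frac12\int_{D'}f^2$ on a subspace of dimension $n$. On that subspace,
$$\int_D\frac{f(x-t)^2}{q(x)}\,dx\ge2^{-d-2}\int_{D'\setminus E_t}f^2\ge2^{-d-3}\lambda'_{2n}\|f\|_{\mathcal H}^2.$$
Thus $\lambda_n(q)\ge2^{-2d-3}\lambda_{2^{d+1}n}$ for every $q$, and Lemma 1 completes the proof. ∎

## Appendix B: Proof of Proposition 1 (Sharpness)

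Both kernels have the form $k(x,x')=\alpha^2\langle\psi(x),\psi(x')\rangle$. The unit ball of $\mathcal H$ then consists of the functions $\alpha\langle\xi,\psi\rangle$ with $|\xi|\le1$.

**Part 1.** Let $(h_j)$ be dense in the unit ball of $\ell^2$. Take $\alpha=1$ and $\psi=\sum_j\varepsilon_jb_jh_j$, where the $b_j$ are tents with disjoint supports and $\varepsilon_j>0$ decreases fast enough. The RKHS is infinite-dimensional, so all $a_n$ are positive. Multiples of the vectors $\psi(x)$ approximate $\int p\psi$ arbitrarily well, so one query gives arbitrarily small error.

**Part 2.** Let $K=\lceil T^{1/n}\rceil$. List all vectors in $K^{-1}\mathbb Z^n$ of norm at most $2\sqrt n$, and append copies of the set $\{\pm1\}^n$ until these make up at least half of the list. The list has length $T^{O(1)}$.

Split $[0,1]$ into $T$ equal blocks, and each block into equal cells indexed by the list. On cell $v$ of block $i$, put $\psi=b\,e_i\otimes v\in\mathbb R^T\otimes\mathbb R^n$, where $b$ is the tent of height one on that cell. A choice $\alpha=T^{-O(1)}$ ensures $\rho(x,x')\le|x-x'|$ and $k(x,x)\le1$. We have $|\psi|^2\le4n$, and by symmetry $\int\psi\psi^{\top}=(\tau/T)\,\mathrm{Id}$ with $\frac16\le\tau\le\frac43$.

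For any density $q$, the matrix $\int_{q>96}\psi\psi^\top$ has trace at most $n/24$. At most $nT/2$ of its eigenvalues therefore exceed $1/(12T)$. As in Appendix A, this gives $a_N\ge c\alpha/\sqrt T$.

Write $\int p\psi=\sum_ie_i\otimes z_i$. The Cauchy–Schwarz inequality gives $|z_i|\le2p_{\max}/T$. For each $z_i\ne0$, round the coordinates of $\sqrt n\,z_i/|z_i|$ to neighbouring points of $K^{-1}\mathbb Z$, independently and without bias. The result is in the list. Query the centre of its cell in block $i$, and give the observation weight $|z_i|/\sqrt n$.

This estimate is unbiased, with variance $O\big(\alpha^2/(K^2T^2n)+\sigma^2/(Tn)\big)$. Taking $\sigma=\alpha/(K\sqrt T)$ proves the claim. ∎

## Appendix C: Proof of Theorem 3 (General Upper Bound)

We use the following theorem of [7]. There is an absolute constant $C_0$ such that, for each $m$-dimensional subspace $V\subset L^2(\mu)$, some random linear rule $Ag=\sum_ig(x_i)\psi_i$ has at most $C_0m$ nodes and satisfies
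$$\mathbb E\|g-Ag\|_{L^2(\mu)}^2\le C_0\operatorname{dist}(g,V)^2\qquad\text{for all }g\in L^2(\mu).$$
Take $d\mu=dx/q$, which has mass at most $2$, and take $V$ as in Algorithm 1 with $c=1/(2C_0)$. Then $\operatorname{dist}(f,V)^2\le B^2\lambda_n(q)\le4B^2a_n^2$.

To handle noise, merge repeated nodes and apply the theorem to a random $g$ taking independent $\mathcal N(0,1)$ values on the cells of a dyadic grid. This gives $\mathbb E\|Ag\|_{L^2(\mu)}^2\le4(C_0+1)$. As the grid is refined, distinct nodes fall into distinct cells, so Fatou's lemma yields $\mathbb E\sum_i\|\psi_i\|_{L^2(\mu)}^2\le4(C_0+1)$. Consequently,
$$\mathbb E\int(f-\hat f)^2/q\le4C_0B^2a_n^2+4(C_0+1)\sigma^2.$$
Given $\hat f$, the output is unbiased with variance at most $p_{\max}^2\big(\int(f-\hat f)^2/q+2\sigma^2\big)/T'$. Jensen's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 4 (Product Matérn Upper Bound)

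We work on $[0,1)^d$ and identify functions with signed measures. The goal is to approximate $p$ in the dual norm of $\mathcal H$ by a measure with at most $T$ atoms. Here $\|\cdot\|$ is the $L^2$ norm, and constants may depend on $d$ and the kernel parameters.

### D.1 Two Multiscale Decompositions

Fix an integer $\kappa>s$. In one variable, let $P_j$ be the orthogonal projection onto piecewise polynomials of degree less than $\kappa$ on the dyadic intervals of length $2^{-j}$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. In $d$ variables, the projection onto *level* $\ell$ is
$$Q^{(\ell)}=\sum_{j_1+\dots+j_d=\ell}Q_{j_1}\otimes\dots\otimes Q_{j_d}.$$
Define the Haar projections $\Delta_j$ and $\Delta^{(\ell)}$ in the same way with $\kappa=1$. All these projections have bounded kernels, so they act on measures.

The standard estimate $\sum_j4^{sj}\|Q_jf\|^2\le C\|f\|^2_{W_2^s}$ [6, Ch. 12] extends to tensor products. Since $s>\frac12$, the expansion of $f\in\mathcal H$ converges uniformly. So for any measure $e$,
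$$\|e\|_{\mathcal H^*}\le C\sum_\ell2^{-s\ell}\|Q^{(\ell)}e\|. \tag{2}$$

Fix $\vartheta$ with $\frac12<\vartheta<\min(1,s)$. Let $\omega(j)=2^{-j/4}$ for $j\le0$ and $\omega(j)=2^{-\vartheta j}$ for $j>0$. Define
$$N_n(e)=\sum_\ell\omega(\ell-n)\|Q^{(\ell)}e\|,\qquad N_n^\Delta(e)=\sum_\ell\omega(\ell-n)\|\Delta^{(\ell)}e\|.$$

In one variable, $\Delta_iQ_j=0$ for $i<j$. For $i\ge j$, approximating polynomials by step functions gives $\|\Delta_iQ_j\|\le C2^{j-i}$. Therefore $\Delta^{(\ell+j)}Q^{(\ell)}$ and its adjoint vanish for $j<0$, and have norm at most $C(1+j)^d2^{-j}$ for $j\ge0$. Haar expansions of dyadic piecewise polynomials converge uniformly, and $\vartheta<1$. Summing geometric series gives, uniformly in $n$,
$$N_n(e)\le CN_n^\Delta(e)\ \text{ for measures }e,\qquad N_n^\Delta(g)\le CN_n(g)\ \text{ for }g\in L^2. \tag{3}$$

Say that a random measure $Z$ has *type* $(\ell,v)$ if it has no Haar components below level $\ell$, and
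$$\mathbb E\|\Delta^{(\ell+j)}Z\|^2\le v(1+j)^C2^j\qquad(j\ge0).$$
Centring preserves the type. For sums of independent centred measures, the parameters $v$ add. The tensor product of independent measures of types $(\ell,v)$ and $(\ell',v')$ has type $(\ell+\ell',vv')$, after enlarging the exponent $C$.

We first treat a single Haar function. In one variable, replace the $\pm1$-valued Haar function on an interval $J$ by $\frac{|J|}2(\delta_U-\delta_{U+|J|/2})$, with $U$ uniform on the left half of $J$. Replace the constant function by $\delta_U$, with $U$ uniform on $[0,1)$. Taking tensor products shows:

$(*)$ Every Haar basis function $h$ of level $\ell$ is the mean of a random measure with at most $2^d$ atoms and type $(\ell,C\|h\|^2)$.

### D.2 Prescribing Many Coefficients with One Net

In two variables, let $\mathcal R_m$ be the set of the $m2^{m-1}$ dyadic rectangles of area $2^{1-m}$. A rectangle has *shape* $i\in\{1,\dots,m\}$ if its sides are $2^{1-i}$ and $2^{i-m}$. Write $\alpha_j$ and $\beta_j$ for the binary digits of $x_1$ and $x_2$. The Haar function $h_R$ of a rectangle of shape $i$ equals $(-1)^{\alpha_i+\beta_{m+1-i}}$ on $R$, and has level $m+1$.

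**Lemma 6.** Let $g=\sum_{R\in\mathcal R_m}c_Rh_R$, where every non-zero coefficient satisfies $A/2<|c_R|\le A$. For $0<\varepsilon\le1$, there is a random measure $Z$ with at most $2^{m+1}$ atoms and type $(m+1,C\|g\|^2/\varepsilon)$. Moreover, $\mathbb EZ-g$ has components only above level $m+1$, and
$$\|\Delta^{(m+1+j)}(\mathbb EZ-g)\|\le\varepsilon(1+\varepsilon)^j\|g\|.$$

**Proof.** *The net.* Given signs $\tau=(\tau_R)$, consider the points $x$ with $h_R(x)=\tau_R$ for every $R\in\mathcal R_m$ containing $x$. This gives $m$ constraints. The $i$-th prescribes $\alpha_i+\beta_{m+1-i}$ modulo $2$ in terms of $\alpha_1,\dots,\alpha_{i-1}$ and $\beta_1,\dots,\beta_{m-i}$.

Fix $0\le r\le m$ and the digits $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_{m-r}$. Constraints $r+1,\dots,m$ successively determine $\alpha_{r+1},\dots,\alpha_m$. Constraints $r,\dots,1$ successively determine $\beta_{m-r+1},\dots,\beta_m$. So the solution set consists of $2^m$ squares of side $2^{-m}$, exactly one in each dyadic rectangle of area $2^{-m}$.

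Let $\mu_\tau$ place mass $2^{-m}$ in each square, at a common uniformly random offset $U$. Then
$$\mathbb E_U\mu_\tau=\prod_{i=1}^m\Big(1+\sum_{R\text{ of shape }i}\tau_Rh_R\Big). \tag{4}$$
Choose independent uniform signs $\tau_R$. Independently for each $R$, set $\tau'_R=\operatorname{sign}(c_R)$ with probability $\varepsilon|c_R|/A$, and $\tau_R'=\tau_R$ otherwise. With the same $U$ for both nets, define
$$Z=\frac A\varepsilon(\mu_{\tau'}-\mu_\tau).$$

*The mean.* Let $F_i=A^{-1}\sum_{R\text{ of shape }i}c_Rh_R$, so that $|F_i|\le1$. By (4) and independence,
$$\mathbb EZ=\frac A\varepsilon\Big(\prod_i(1+\varepsilon F_i)-1\Big)=g+A\varepsilon\sum_{i<i'}F_iF_{i'}\prod_{i<t<i'}(1+\varepsilon F_t).$$
The $(i,i')$ term equals $(-1)^{\alpha_{i'}+\beta_{m+1-i}}$ times a function of earlier digits. It therefore lies in the range of $\Delta_{i'}\otimes\Delta_{m+1-i}$, at level $m+1+i'-i$. These terms are orthogonal, and each is pointwise at most $A\varepsilon(1+\varepsilon)^{i'-i}|F_i|$ in absolute value. This proves the bound on the mean.

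*The type.* The marginals of $\mu_\tau$ do not depend on $\tau$, and $\mu_\tau$ integrates Haar functions of level at most $m$ exactly. So the only components of $Z$ are along functions $h_S$, where $S$ is a dyadic rectangle of area $2^{1-m-j}$ with $j\ge0$.

Let $h_S$ have levels $(j_1,j_2)$ in the two variables. Each quadrant of $S$ contains at most one atom of $\mu_\tau$. By the construction above, whether it does depends only on $U$ and the constraints with $m+1-j_2\le i\le j_1$. These involve only rectangles $R\supseteq S$. Hence $\int h_S\,dZ=0$ unless $S$ lies in some $R$ with $\tau_R\ne\tau_R'$.

Each such $R$ has mass $|R|$ under both nets, and its subrectangles $S$ come in $j+1$ shapes. Therefore
$$\|\Delta^{(m+1+j)}(\mu_{\tau'}-\mu_\tau)\|^2\le4(j+1)2^j\sum_{R:\,\tau_R\ne\tau'_R}|R|.$$
The last sum has expectation at most $\varepsilon\sum_{c_R\ne0}|R|\le4\varepsilon\|g\|^2/A^2$, which gives the claimed type. ∎

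### D.3 One Correction Step

**Lemma 7.** For every $\delta>0$, there is $C_\delta$ with the following property. If $n\ge0$ and $g=\sum_{\ell\le n}Q^{(\ell)}g$, then some measure $\mu$ with at most $C_\delta2^n(n+1)^{d-2}\log^2(n+2)$ atoms satisfies $N_n(g-\mu)\le\delta N_n(g)$.

**Proof.** By (3), it suffices to make $N_n^\Delta(g-\mu)$ a small multiple of $N_n(g)$. The Haar levels above $n+J$ contribute at most $C2^{-\vartheta J}\|g\|\le C2^{-\vartheta J}N_n(g)$. We discard them, taking $J$ to be a large constant. Put $\varepsilon=\varepsilon_0/\log(n+2)$, with $\varepsilon_0$ small.

*Step 1: A single level.* Fix $\ell\le n+J$, and write
$$g_\ell=\Delta^{(\ell)}g=\sum_hg_h(x_1,x_2)\,h(x_3,\dots,x_d).$$
Here $h$ ranges over Haar basis functions of level $\ell_h\le\ell$, with $h=1$ when $d=2$. The function $g_h$ has level $m+1=\ell-\ell_h$. We divide its terms into three groups.

- Apply $(*)$ to the terms depending on at most one variable, and to the $2^m$ terms $c_Rh_R$ with the largest $|c_R|$. This uses $O(2^m)$ atoms and covers all terms when $m\le0$. The remaining coefficients satisfy $|c_R|\le\|g_h\|$.
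- Discard the remaining terms with $|c_R|\le\varepsilon\|g_h\|/\sqrt m$. Their sum has norm at most $\varepsilon\|g_h\|$.
- Sort the rest by magnitude into at most $\Lambda=1+\log_2(\sqrt{n+J}/\varepsilon)$ dyadic classes, and apply Lemma 6 to each class.

Tensor each resulting measure with its own copy of the measure that $(*)$ provides for $h$. Make all choices independently, and sum over $h$. Let $\mu_\ell$ be the average of $K$ independent copies of this sum.

Since $\sum_h2^{\ell-\ell_h}\le2^\ell(\ell+1)^{d-2}$, the measure $\mu_\ell$ has $O(K\Lambda2^\ell(\ell+1)^{d-2})$ atoms. Its centred part has type $(\ell,C\|g_\ell\|^2/(\varepsilon K))$. The biases for different $h$ are orthogonal, and we sum over classes using the Cauchy–Schwarz inequality. Thus $g_\ell-\mu_\ell$ has no components below level $\ell$, and for $j\ge0$,
$$\mathbb E\|\Delta^{(\ell+j)}(g_\ell-\mu_\ell)\|\le C\|g_\ell\|\Big(\sqrt\Lambda\,\varepsilon(1+\varepsilon)^j+\frac{(1+j)^C2^{j/2}}{\sqrt{\varepsilon K}}\Big).$$

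*Step 2: Summing the levels.* Put $i=\max(n-\ell,0)$ and $K=\lceil K_0\varepsilon^{-1}2^{3i/4}\rceil$. Multiply the last bound by $\omega(\ell+j-n)$ and sum over $j$. Using $1+\varepsilon\le2^{1/8}$ and $\vartheta>\frac12$, we obtain
$$\mathbb EN_n^\Delta(g_\ell-\mu_\ell)\le C\omega(\ell-n)\|g_\ell\|\Big(\sqrt\Lambda\,\varepsilon+\frac{(1+i)^C2^{i/4}}{\sqrt{K_0}\,2^{3i/8}}\Big).$$
The bracket is as small as we like, uniformly in $n$ and $\ell$, when $\varepsilon_0$ is small and $K_0$ is large. Summing over $\ell$ and using (3), some realization of $\mu=\sum_\ell\mu_\ell$ has the required accuracy. The number of atoms is as claimed, because $\Lambda/\varepsilon=O(\log^2(n+2))$ and $\sum_i2^{n-i}2^{3i/4}=O(2^n)$. ∎

### D.4 Completion of the Proof

Fix $\delta=2^{-s-1}$. For a small constant $c$, let $n$ be the largest integer with $2^n(n+1)^{d-2}\log^2(n+2)\le cT$.

Let $\hat p$ be the empirical measure of $\lfloor T/2\rfloor$ independent draws from $p$. The kernel of $Q^{(\ell)}$ is $O(2^\ell(\ell+1)^{d-1})$ on the diagonal, so $\mathbb E\|Q^{(\ell)}(p-\hat p)\|^2\le C2^\ell(\ell+1)^{d-1}/T$. Hence we can fix a realization for which $e_n=p-\hat p$ satisfies
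$$N_n(e_n)\le C\sqrt{2^nn^{d-1}/T}\le C\sqrt n.$$

For $m=n,n-1,\dots,0$, let $g_m=\sum_{\ell\le m}Q^{(\ell)}e_m$. Apply Lemma 7 at level $m$ to obtain $\mu_m$, and put $e_{m-1}=g_m-\mu_m$. Since $\omega$ is decreasing,
$$N_{m-1}(e_{m-1})\le N_m(e_{m-1})\le\delta N_m(e_m).$$

The measure $\mu=\hat p+\sum_{m=0}^n\mu_m$ has at most $T$ atoms if $c$ is small enough. With $g_{-1}=0$, telescoping gives
$$p-\mu=\sum_{m=-1}^n(e_m-g_m).$$
The $m$-th term has $Q$-components only above level $m$. By (2) and $\vartheta<s$,
$$\|p-\mu\|_{\mathcal H^*}\le C\sum_{m=-1}^n2^{-sm}N_m(e_m)\le C2^{-sn}\sqrt n\sum_{j\ge0}(2^s\delta)^j=O\big(2^{-sn}\sqrt n\big).$$
Finally, $n\asymp\log T$ and $2^{-n}\asymp T^{-1}(\log T)^{d-2}(\log\log T)^2$. The rule $\hat I=\int f\,d\mu$ therefore satisfies the bound in Theorem 4. ∎
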